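# The Sample Complexity of Unsupervised AUROC Estimation for a Rare Class

Claude

*Autonomous unpublished manuscript*

## Abstract

The AUROC of a classifier can be estimated without labels by comparing its ranks with those of conditionally independent classifiers. We determine how many samples this takes when the positive class has small prevalence $\rho$. The answer is an explicit function of $\rho$ and of the AUROCs of the other classifiers. It is minimax over all ROC curves, and tight up to a logarithm and a polynomial in the number of classifiers. Methods based on low order rank moments need about $\rho^{-2}$ samples. In contrast, the optimal exponent falls continuously from 2 to 1, its value for labeled data, as the ensemble grows to an explicit multiple of $\log(1/\rho)$ members.

## 1. Introduction

Labels are hardest to obtain when the class of interest is rare, since many samples must be annotated for each positive that is found. It is therefore attractive to evaluate classifiers from their agreement on unlabeled data. Dawid and Skene (1979) did so by maximum likelihood under conditional independence, and Hall and Zhou (2003) showed that three continuous scores identify the model nonparametrically.

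Efficient methods came from low order moments. Parisi et al. (2014) used the covariance matrix of binary predictions. Jaffe et al. (2015) added the third order tensor and proved the rate $N^{-1/2}$ for a fixed model. Zhang et al. (2016) applied tensor methods to three groups of annotators. Ahsen, Vogel and Stolovitzky (2018) developed SUMMA, which recovers AUROCs from the second and third moments of ranks. Their simulations show a loss of accuracy as the classes become imbalanced, but do not tell whether this loss belongs to the method or to the problem.

Rare components are better understood in hypothesis testing. Ingster (1997), Donoho and Jin (2004) and Cai and Wu (2014) found detection boundaries for sparse mixtures with a known null. Closest to our setting, Stoepker et al. (2023) detect rare anomalous subjects by scanning their mean ranks, given $\omega(\log N)$ rankings. These works decide whether a rare class is present. To our knowledge, the cost of estimating an AUROC on that class, with both class distributions unknown, has not been determined.

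Here we determine that cost. We show that: i) every estimator needs at least a constant times $\delta^{-2}/I$ samples for accuracy $\delta$, where $I$ is given in Definition 1; ii) an estimator that uses only ranks attains this bound up to the factors stated in Theorem 4, whatever the ROC curves; iii) low order rank moments cannot improve on the exponent 2; and iv) neither can polynomially many statistical queries, when the classifiers are numerous, weak and of unknown orientation.

## 2. Theory

### 2.1 Problem Setup

We observe $N$ independent and identically distributed samples. Each has a hidden label $\sigma\in\{0,1\}$, with $P(\sigma=1)=\rho\in(0,1/3]$, and scores $g_0,g_1,\dots,g_M$, where $M\ge2$. Given $\sigma$, the scores are independent and have continuous distribution functions. These distributions and $\rho$ are unknown.

Let $A_i$ be the AUROC of $g_i$. We wish to estimate $A_0$, and we call $g_0$ the *target* and $g_1,\dots,g_M$ the *panel*. A whole ensemble is evaluated by making each member the target in turn.

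We write $P_0,P_1$ for the class conditional laws and $\langle\cdot\rangle,\langle\cdot\rangle_0,\langle\cdot\rangle_1$ for expectations. Let $x_i$ be the probability that a fresh negative sample scores above $g_i$. Let $y_i$ be the same probability for a fresh unlabeled sample, so that $y_i$ is a normalized population rank. Then $x_i$ is uniform under $P_0$, $y_i$ is uniform under $P$, and conditioning on the class of the fresh sample gives
$$
\langle x_i\rangle_1=1-A_i,\qquad |y_i-x_i|\le\rho,\qquad \langle y_i\rangle_0-\langle y_i\rangle_1=A_i-\tfrac12. \tag{1}
$$

Reversing a classifier replaces $x_i,y_i,A_i$ by $1-x_i,1-y_i,1-A_i$. For $a\in[1/2,1)^M$, we say that the panel has *strength* $a$ if $\max(A_i,1-A_i)\ge a_i$ for all $i\ge1$. Throughout, $b_i=1-a_i$.

### 2.2 Information Metric

**Definition 1.** For $s\in[0,1]$, let $m_s(a_i)$ be the minimum of $\int_0^1L^{1+s}$ over probability densities $L$ on $[0,1]$ with mean $1-a_i$. For $0<\rho\le1$, let
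$$
I(\rho,a)=\min_{0\le s\le1}\ \rho^{1+s}\prod_i m_s(a_i).
$$

The minimizing densities are the power laws that maximize Tsallis entropy under a mean constraint (Tsallis, 1988). For $z\ge0$, put
$$
h_s(z)=(1-sz)_+^{1/s},\qquad h_0(z)=e^{-z}.
$$

**Lemma 1.** Let $A\in[1/2,1)$ and $b=1-A$. There is a unique $\theta=\theta(s,A)\ge0$ for which
$$
L_{s,A}(x)=\frac{h_s(\theta x)}{H},\qquad H=\int_0^1h_s(\theta x)\,dx,
$$
has mean $b$. It is continuous in $s$ and satisfies $\theta b\le1/(1+2s)$. This density attains $m_s(A)$, and
$$
m_s(A)=\frac{1-s\theta b}{H^s},\qquad \max\{1,(eb)^{-s}\}\le m_s(A)\le(2b)^{-s}. \tag{2}
$$

**Proof.** For $sz<1$ we have $\log h_s(z)=-\int_0^z(1-st)^{-1}dt$. Hence $h_s(z)$ is nonincreasing in both variables, and $(1-z)_+\le h_s(z)\le e^{-z}$.

The same formula shows that $h_s(\theta'x)/h_s(\theta x)$ decreases in $x$ when $\theta'>\theta$, so the mean strictly decreases in $\theta$. The mean equals $1/2$ at $\theta=0$. It is at most $1/((1+2s)\theta)$, which is the mean of the same shape on $[0,\infty)$. It is also jointly continuous in $(s,\theta)$. This proves the assertions about $\theta$.

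Let $s>0$, let $L=L_{s,A}$, and let $L'$ be any density with mean $b$. Since $L^s\ge H^{-s}(1-s\theta x)$, with equality where $L>0$,
$$
\int L^sL'\ \ge\ H^{-s}(1-s\theta b)=\int L^{1+s}.
$$
Hölder's inequality now gives $\int L'^{\,1+s}\ge\int L^{1+s}$. The case $s=0$ is trivial.

The upper bound in (2) comes from the uniform density on $[0,2b]$. For the lower bound, Jensen's inequality gives
$$
\log m_s(A)\ge s\int L\log L, \tag{3}
$$
and a density on $[0,1]$ with mean $b$ has entropy at most $\min\{0,\log(eb)\}$. ∎

In particular, $\rho^2\le I(\rho,a)\le\rho$.

### 2.3 A Lower Bound for Every Estimator

With labels, order $1/(\rho\delta^2)$ samples give accuracy $\delta$. Without them, $\rho$ must be replaced by $I$. The two point calculation below is of the kind used in sparse mixture detection (Cai and Wu, 2014).

**Theorem 2.** Fix $\rho$, $a$, a value $a_0\in[1/2,1)$, and $0<\delta\le(1-a_0)/18$. There are two models with prevalence $\rho$, concave ROC curves, panel AUROCs $a$, and target AUROCs $a_0$ and $a_0+3\delta$, with the following property. If
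$$
N<\frac{1-a_0}{216\,\delta^2\,I(\rho,a)},
$$
then in one of them any given estimator errs by more than $\delta$ with probability greater than $1/4$. The models differ only in the positive class distribution of the target.

**Proof.** Let $s$ attain $I=I(\rho,a)$. Take $g_i=-x_i$, with all $x_i$ uniform under $P_0$. Under $P_1$, give the panel the density $\Lambda=\prod_{i\ge1}L_{s,a_i}(x_i)$, and give $x_0$ one of the densities
$$
f=b_0+(1-b_0)L_{0,a'},\qquad f'=f+36\delta(\tfrac12-x),
$$
where $a'=1-b_0/(2a_0)\in[1/2,1)$. All these densities are nonnegative and nonincreasing, so the ROC curves are concave. By (1), the AUROCs are as stated.

In the first model, one sample has density $1-\rho+\rho f\Lambda\ge b_0(1+\rho\Lambda)$. Using $z^2/(1+z)\le z^{1+s}$, the $\chi^2$ divergence of the second model from the first is at most
$$
\frac1{b_0}\int(f'-f)^2\int\frac{(\rho\Lambda)^2}{1+\rho\Lambda}
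\le\frac{108\delta^2}{b_0}\int(\rho\Lambda)^{1+s}
=\frac{108\delta^2I}{b_0}.
$$
By Pinsker's inequality, the total variation distance for $N$ samples is at most $\sqrt{N\chi^2/2}<1/2$. No estimate is within $\delta$ of both AUROCs, so the two error probabilities sum to more than $1/2$. ∎

### 2.4 Screening for Positive Samples

To match Theorem 2, we need a set of samples enriched in positives, built without knowing the ROC curves. The next lemma finds one among the thresholded products of the functions $h_s$. At $s=0$ such a set is a thresholded linear score, as in SUMMA, and larger $s$ penalizes a single poor rank more heavily. The value of $s$ that we find depends on the unknown ROC curves and need not be the minimizer in Definition 1.

**Lemma 3.** Let $x_1,\dots,x_k\in[0,1]$ be independent under $P_0$ and under $P_1$, uniform under $P_0$, with $\langle x_i\rangle_1\le b_i$. Let $\mu\in(0,1]$ and $J=I(\mu,(a_1,\dots,a_k))$. There exist
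$$
s\in(0,1],\qquad \tau\in[e^{-k-1},1],\qquad \pi\in[J/(2\mu),\,2]
$$
such that $G=\prod_i h_s(\theta(s,a_i)x_i)$ satisfies
$$
P_1(G\ge\tau)\ge\frac{\pi}{8k},\qquad
\big\langle(G/\tau)^{1+s}\big\rangle_0\le\frac{\mu^2\pi^2}{J}. \tag{4}
$$

**Proof.** For $s\in[0,1]$, let $\theta_i,H_i$ be given by Lemma 1, and define
$$
Z_i=\langle(1-s\theta_ix_i)_+\rangle_1,\qquad
R_i=\frac{(1-s\theta_ix_i)_+}{Z_i},\qquad R=\prod_iR_i.
$$
Then
$$
Z_i\ge1-s\theta_ib_i\ge\frac{1+s}{1+2s}\ge\frac23, \tag{5}
$$
so $R_i\le3/2$. Let $P^s$ be the product probability measure with density $R$ relative to $P_1$. Put $t_0=2\mu/J\ge2$.

**Claim 1.** For some $s>0$, the variable $R$ has a median $t\in[1/2,t_0]$ under $P^s$, with either $t=t_0$ or $s=1$.

*Proof.* Consider
$$
S_-=\{s:P^s(R\le t_0)\ge\tfrac12\},\qquad S_+=\{s:P^s(R\ge t_0)\ge\tfrac12\}.
$$
These sets cover $[0,1]$. They are closed by the reverse Fatou lemma, because $R$ is bounded and continuous in $s$. At $s=0$ we have $R=1$, so $0\in S_-\setminus S_+$.

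If $1\in S_+$, connectedness gives a common point $s>0$, at which $t_0$ is a median. Otherwise take $s=1$ and any median $t$. Then $t<t_0$ and $1/2\le P^s(R\le t)\le t$. This proves the claim.

Fix these $s$ and $t$.

**Claim 2.** $P_1(R\ge t)\ge1/(8kt)$.

*Proof.* If $P^s(R=t)\ge1/4$, then $P_1(R=t)\ge1/(4t)$. Otherwise $P^s(R\ge t)\in[1/2,3/4]$, and the indicator of this event has variance at least $3/16$.

Let $R^{(i)}$ be the value of $R$ after $x_i$ is resampled under $P^s$. The Efron–Stein inequality for an indicator states that its variance is at most $\sum_i\Pr(R\ge t,\ R^{(i)}<t)$. For $R^{(i)}<t$, the new value of $R_i$ must be below $3t/(2R)$. Given the original point, this has probability at most $3t/(2R)$, because
$$
P^s(R_i\le u)=\langle R_i\mathbf 1\{R_i\le u\}\rangle_1\le u.
$$
Therefore
$$
\frac3{16}\le\frac{3kt}{2}\int_{R\ge t}\frac{dP^s}{R}=\frac{3kt}{2}\,P_1(R\ge t),
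$$
which proves the claim.

Now set $\pi=1/t$ and $\tau=(t\prod_iZ_i)^{1/s}$, so that $(G/\tau)^s=R/t$. Claim 2 is the first inequality of (4). It forces $\tau\le1$, since $G\le1$. Also $t^{1/s}\ge1/2$ by Claim 1, and $Z_i^{1/s}\ge e^{-1}$ by (5). Thus $\tau\ge e^{-k-1}$.

Finally, (2), (5) and $\prod_im_s(a_i)\ge J/\mu^{1+s}$ give
$$
\big\langle(G/\tau)^{1+s}\big\rangle_0
=\pi^{1+1/s}\prod_i\frac{H_i(1-s\theta_ib_i)}{Z_i^{1+1/s}}
\le\pi^{1+1/s}\prod_im_s(a_i)^{-1/s}
\le\mu\pi\Big(\frac{\mu\pi}{J}\Big)^{1/s}.
$$
Either $s=1$ or $\mu\pi/J=1/2$. In both cases the right side is at most $\mu^2\pi^2/J$. ∎

## 3. Method for Estimating AUROC from Screened Ranks

Our estimator compresses the panel into two binary classifiers, and then applies the moment identities of SUMMA to these two and the target. It chooses them by maximizing a standardized covariance, in the spirit of higher criticism (Donoho and Jin, 2004).

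Fix $\gamma\in(0,1/4]$. In this section $c,C>0$ depend only on $\gamma$ and may change between lines. Put
$$
\epsilon=\frac{\gamma}{16M},\qquad n=\lfloor N/2\rfloor,\qquad
\Gamma=\{(1+\epsilon)^j:j=0,1,\dots\}\cap[1,n+1].
$$
The first $n$ samples form a reference set. For any other sample, $\hat y_i$ is the fraction of the reference set that classifier $i$ ranks ahead of it.

A *cut* on classifier $j$ is an indicator $\mathbf 1\{\hat y_j\le v\}$ with $1/v\in\Gamma$. A *screen* omitting $j$ is an indicator
$$
\mathbf 1\Big\{\prod_{1\le i\le M,\ i\ne j}h_{s}\big((\theta_i\hat y_i-\epsilon)_+\big)\ge\tau\Big\},
$$
where $s\in[0,1]$ is a multiple of $\epsilon$, each $\theta_i+1\in\Gamma$, and $\tau\in\{1,e^{-1},\dots,e^{-M}\}$.

The dictionary $\mathcal D$ consists of the pairs $(W,W')$ in which $W$ is a cut on a panel member $j$, and $W'$ is either a cut on another panel member or a screen omitting $j$. Any panel members may first be reversed. The smaller dictionary $\mathcal D_+$ allows no reversals and requires all $\theta_i$ to be equal. Counting gives
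$$
\log|\mathcal D|\le CM\log(Mn),\qquad |\mathcal D_+|\le C(M\log n)^C.
$$

Let $V=\frac12-y_0$ and $d=A_0-\frac12$. For a pair, with the reference set held fixed, define $p=\langle W\rangle$, $p'=\langle W'\rangle$ and
$$
B=\langle WW'\rangle-pp',\qquad \nu=\langle WW'\rangle+pp',
$$
$$
U=\langle VW\rangle,\qquad U'=\langle VW'\rangle,\qquad T=\langle V(W-p)(W'-p')\rangle.
$$
Write $\Delta=\langle W\rangle_1-\langle W\rangle_0$, and similarly $\Delta'$. Conditioning on $\sigma$, as in Jaffe et al. (2015) and Ahsen et al. (2018), gives
$$
B=\rho(1-\rho)\Delta\Delta',\quad U=\rho(1-\rho)d\Delta,\quad U'=\rho(1-\rho)d\Delta',\quad T=(1-2\rho)dB. \tag{6}
$$
When $B>0$, it follows that $d^2=(T/B)^2+4UU'/B$ and that $d$ has the sign of $T$.

> **Algorithm 1.**
> 1. Set $\lambda=\log(nM|\mathcal D|)/n$.
> 2. For each pair, compute $\hat B,\hat\nu,\hat U,\hat U',\hat T$ by averaging over the second $n$ samples, with $\hat y_0$ in place of $y_0$.
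> 3. Select the pair that maximizes $\hat B/\sqrt{\hat\nu+\lambda}$. If its $\hat B\le0$, return $1/2$.
> 4. Return $\hat A_0=\frac12+\operatorname{sign}(\hat T)\sqrt{\big((\hat T/\hat B)^2+4\hat U\hat U'/\hat B\big)_+}$.

The algorithm uses neither $\rho$ nor $a$.

**Theorem 4.** Suppose the panel has strength $a$, with $a_i\ge\frac12+\gamma$ for at least two indices. Let $\delta\in(0,1]$. If
$$
\frac N{\log N}\ge\frac{CM^3}{\delta^2I(\rho,a)},
$$
then $|\hat A_0-A_0|\le\delta$ with probability at least $1-1/N$.

If moreover $a=(A,\dots,A)$ and $A_i\ge A$ for all $i\ge1$, then $\mathcal D$ may be replaced by $\mathcal D_+$. In that case $M^3$ improves to $M^2$, and the running time is $N(M\log N)^{O(1)}$.

We first show that the dictionary contains a good pair. Write $I=I(\rho,a)$.

**Lemma 5.** Let the panel be as in Theorem 4. Suppose that $n\ge1/(\gamma\rho)$ and that, in both orientations of every panel member, the reference set satisfies
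$$
|\hat y_i-y_i|\le\epsilon(y_i+\rho)\quad\text{almost surely}. \tag{7}
$$
Then some pair in $\mathcal D$ has $B>0$ and $B^2/\nu\ge cI/M^2$. In the second case of Theorem 4, it can be taken in $\mathcal D_+$.

**Proof.** Reverse classifiers so that $A_i\ge a_i$, and number them so that $b_1\le b_2\le\dots\le b_M$.

**Claim 1.** For $j=1,2$ there is a cut $W_j$ on $j$ with $\langle W_j\rangle_1-\langle W_j\rangle_0\ge\gamma/2$ and $\langle W_j\rangle_0\le C(b_j+\rho)$.

*Proof.* Under $P_0$, the density of $y_j$ is at most $3/2$. Let $F(v)=P_1(y_j\le v)-P_0(y_j\le v)$. If $b_j+\rho\le1/12$, take $v=2(b_j+\rho)$. Then (1) and Markov's inequality give $F(v)\ge1/4$. Otherwise use $\int_0^1F=A_j-\frac12\ge\gamma$. In both cases we obtain $v\le\min\{1,12(b_j+\rho)\}$ with $F(v)\ge\gamma$. Also $v=P(y_j\le v)\ge\rho\gamma\ge1/n$.

Take the smallest cut level that is at least $\min\{1,v+\epsilon(v+\rho)\}$. By (7),
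$$
\mathbf 1\{y_j\le v\}\le W_j\le\mathbf 1\{y_j\le v+4\epsilon(v+\rho)\}.
$$
The two outer indicators differ in $P_0$-mean by at most $6\epsilon(v+\rho)\le\gamma/2$, which proves the claim.

We take $W=W_1$. If $\Delta'>0$, then $B>0$ and so $\nu\le2\langle WW'\rangle$. By (6) and conditional independence,
$$
\frac{B^2}{\nu}\ge\frac{c\,\rho^2\Delta'^2}{\rho\langle W'\rangle_1+(b_1+\rho)\langle W'\rangle_0}. \tag{8}
$$

Let $K\ge32/\gamma$ be a constant fixed below. If $I\le KM\rho^2/b_1$, take $W'=W_2$. The right side of (8) is then at least $c\min\{\rho,\rho^2/b_1\}\ge cI/(KM)$, as required.

Suppose instead that $I>KM\rho^2/b_1$. Put $\mu=\rho/b_1$ and $J=I(\mu,(a_2,\dots,a_M))$. From $I\le\rho$ and $m_s(a_1)\le b_1^{-s}$ we get
$$
\mu\le\epsilon/2,\qquad b_1J\ge I,\qquad J>KM\mu^2. \tag{9}
$$
Apply Lemma 3 to $x_2,\dots,x_M$ to obtain $s,\tau,\pi$ and $G$, and write $\theta_i=\theta(s,a_i)$.

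**Claim 2.** Some screen $W'$ omitting classifier 1 has $\langle W'\rangle_1\ge\pi/(8M)$ and $\langle W'\rangle_0\le C_1\mu^2\pi^2/J$, where $C_1$ is an absolute constant.

*Proof.* Lemma 1 and (9) give $\theta_i\rho\le\epsilon/2$, and in particular $\theta_i\le n$. Round $s$, $(1-\epsilon)\theta_i$ and $\tau$ down to grid values $s'$, $\theta_i'$ and $\tau'$. Then
$$
s-s'\le\epsilon,\qquad \theta_i'\ge(1-2\epsilon)\theta_i-\epsilon,\qquad \tau'\ge\tau/e.
$$
Let $W'$ be the screen with these parameters.

By (1) and (7), $|\hat y_i-x_i|\le\epsilon x_i+2\rho$. Hence $z=\theta_ix_i$ and $z'=(\theta_i'\hat y_i-\epsilon)_+$ satisfy
$$
(1-3\epsilon)z-3\epsilon\le z'\le z.
$$
Monotonicity gives $h_{s'}(z')\ge h_s(z)$. Thus $W'\ge\mathbf 1\{G\ge\tau\}$, and the first bound follows from (4).

Wherever $h_s(z)>0$, we have
$$
|\partial_zh_s|=h_s^{1-s}\le e^{1-z},\qquad |\partial_sh_s|\le z^2h_s^{1-s}.
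$$
Since $h$ is continuous, it follows that $h_{s'}(z')-h_s(z)\le C\epsilon e^{-z/2}$, with an absolute constant. Moreover,
$$
\langle e^{-z/2}\rangle_0\le2\min\{1,1/\theta_i\}\le6\langle(1-z)_+^2\rangle_0\le6\langle h_s(z)^{1+s}\rangle_0.
$$
Therefore $\langle h_{s'}(z')^{1+s}\rangle_0\le(1+C\epsilon)\langle h_s(z)^{1+s}\rangle_0$. Multiplying over $i$ costs a bounded factor, because $M\epsilon\le1$. Markov's inequality with exponent $1+s$ and (4) give the second bound, proving the claim.

Choose $K\ge32C_1$. By (9) and $\pi\le2$, we have $\langle W'\rangle_0\le\langle W'\rangle_1/2$, so $\Delta'\ge\langle W'\rangle_1/2$. Since $\rho\le b_1$, (8) gives
$$
\frac{B^2}{\nu}\ge c\min\Big\{\frac{\rho\pi}{M},\ \frac{b_1J}{M^2}\Big\}.
$$
As $\rho\pi\ge b_1J/2$ and $b_1J\ge I$, the lemma follows. ∎

**Proof of Theorem 4.** In either case the hypothesis gives
$$
\lambda\le c_0\delta^2I/M^2\le c_0\rho/M^2, \tag{10}
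$$
where $c_0$ can be made as small as we wish by enlarging the constant in the theorem. By Bernstein's inequality, the average of a function $|f|\le1$ over $n$ samples is within $C(\sqrt{\langle|f|\rangle\lambda}+\lambda)$ of $\langle f\rangle$, except with probability $(nM|\mathcal D|)^{-3}$.

*Reference set.* Apply this to the indicators of $\{y_i\le j/n\}$, for $0\le i\le M$, $1\le j\le n$ and both orientations. Monotonicity between grid points gives $|\hat y_i-y_i|\le C(\sqrt{y_i\lambda}+\lambda)$. With (10), this implies the hypotheses of Lemma 5. It also gives $|\hat y_0-y_0|\le C\sqrt\lambda$. We condition on such a reference set.

*Moments.* Apply Bernstein's inequality on the second set to $W,W',WW',V,VW,VW'$ and $VWW'$, for every pair. The total failure probability is at most $1/N$. Replacing $y_0$ by $\hat y_0$ changes the average of $V$ times an indicator by at most $C\sqrt\lambda$ times the average of that indicator. Thus
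$$
|\hat p-p|+|\hat U-U|\le C\sqrt{(p+\lambda)\lambda}, \tag{11}
$$
and likewise for $p'$ and $U'$.

Put $\eta=\sqrt{(\nu+\lambda)\lambda}$. We have $(p+\lambda)(p'+\lambda)\le\nu+3\lambda$ and
$$
T=\langle VWW'\rangle-pU'-p'U+pp'\langle V\rangle.
$$
Also $|U|\le|d|p$ and $|U'|\le|d|p'$ by (6). Expanding each product therefore yields
$$
|\hat B-B|+|\hat\nu-\nu|+|\hat T-T|\le C\eta,\qquad
|\hat U\hat U'-UU'|\le C\eta\,(|d|+\sqrt\lambda). \tag{12}
$$
In particular, $\hat\nu+\lambda$ and $\nu+\lambda$ agree up to a constant factor.

*Selection.* The pair of Lemma 5 has $\nu\ge B^2/\nu\ge cI/M^2\ge\lambda$. By (10) and (12), its criterion in step 3 is at least $c\sqrt I/M$. The same then holds for the selected pair. A second use of (10) and (12) shows that the selected pair has $B\ge c\sqrt{(\nu+\lambda)I}/M$. Since $B\le\sqrt\nu$, its relative error $\zeta=\eta/B$ satisfies
$$
\sqrt\lambda\le\zeta\le CM\sqrt{\lambda/I}\le C\sqrt{c_0}\,\delta.
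$$

*Estimate.* By (6) and (12), $\hat T/\hat B=(1-2\rho)d+O(\zeta)$, and the expression under the root in step 4 is $d^2+O(|d|\zeta+\zeta^2)$. Its root is therefore $|d|+O(\zeta)$. Because $1-2\rho\ge1/3$, the sign is correct unless $|d|=O(\zeta)$. In all cases $|\hat A_0-A_0|\le C\zeta\le\delta$, once $c_0$ is small.

After sorting, each pair takes $O(MN)$ operations, which gives the running time. ∎

## 4. Limits of Moment and Query Methods

### 4.1 Rank Moments

Let $r_{ik}$ be the rank that classifier $i$ gives sample $k$ among all $N$ samples. For $S\subseteq\{0,\dots,M\}$, define
$$
\hat Q_S=\frac1N\sum_{k=1}^N\prod_{i\in S}\frac{r_{ik}-(N+1)/2}{N}.
$$
SUMMA estimates AUROCs from these moments with $|S|=2,3$. Their sampling error under independence is of order $N^{-1/2}$. We consider estimators that tolerate noise of size $\omega N^{-1/2}$ in the moments, where $\omega$ may be very small.

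**Theorem 6.** Suppose an estimator sees only the $K_\ell$ moments with $2\le|S|\le\ell$, each perturbed by independent centered Gaussian noise of standard deviation $\omega/\sqrt N$. Take any two models with the same $\rho$ and $P_0$, and with target AUROCs more than $2\delta$ apart. If the estimator is within $\delta$ with probability at least $3/4$ in both, then
$$
N\ge\frac{\omega^2}{4K_\ell\,\rho^2}.
$$

**Proof.** Couple the two data sets so that they share their labels and their negative samples. Let $N_1$ be the number of positives. Each rank of a negative sample changes by at most $N_1$. All factors lie in $[-\frac12,\frac12]$, so the product for that sample changes by at most $|S|2^{1-|S|}N_1/N\le N_1/N$. The product for a positive sample changes by at most 1. Hence each $\hat Q_S$ changes by at most $2N_1/N$.

The total variation distance between spherical Gaussians is at most the distance between their means divided by twice their common standard deviation. Averaging over the coupling, the two inputs are within $\rho\sqrt{K_\ell N}/\omega$ in total variation. Success in both models requires a distance of at least $1/2$. ∎

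For fixed $\ell$, $M=\rho^{-o(1)}$ and $\omega=\rho^{o(1)}$, these methods need $\rho^{-2+o(1)}$ samples, even with a perfect panel.

### 4.2 Statistical Queries

The full dictionary has size exponential in $M$. We show that an exponential cost is unavoidable for statistical query algorithms (Kearns, 1998; Feldman et al., 2017). Such an algorithm adaptively submits bounded functions $\phi$ of one sample's scores. It receives any number within $\sqrt{\operatorname{Var}(\phi)/N}$ of $\langle\phi\rangle$, and must succeed for all valid answers. The proof follows the usual strategy of answering from a reference distribution.

**Theorem 7.** Let $M\ge2+18\log(1/\rho)$, $\alpha\in(0,1/2]$ and $N\le\rho^{-2+2\alpha}/2$. There is a strength vector with $a_1=a_2=7/12$ and $I(\rho,a)=\rho$ for which the following holds. Any statistical query algorithm that estimates $A_0$ within $1/13$, with probability at least $3/4$ in every model of strength $a$ and prevalence $\rho$, needs at least $\frac14e^{\alpha(M-2)/6}$ queries.

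**Proof.** Let $d_0=d_1=d_2=1/12$. For $i\ge3$, let
$$
d_i=d_*=\sqrt{\frac{\log(1/\rho)}{2(M-2)}}\le\frac16.
$$
Draw independent uniform signs $\xi_0,\dots,\xi_M$, and take $g_i=-x_i$. Let $x_i$ be uniform under $P_0$ and have density $1+12\xi_id_i(\frac12-x)$ under $P_1$. Then $A_i=\frac12+\xi_id_i$, and we set $a_i=\frac12+d_i$. By (3) and Pinsker's inequality, $m_s(a_i)\ge e^{2sd_i^2}$. Thus $\prod_im_s(a_i)\ge\rho^{-s}$ and $I=\rho$.

Fix a query $\phi$ and the signs $\xi_0,\xi_1,\xi_2$. Expanding in the orthonormal products of the functions $\sqrt{12}(\frac12-x_i)$ gives
$$
\langle\phi\rangle_1-\langle\phi\rangle_0=\sum_{S\subseteq\{3,\dots,M\}}c_S(\sqrt{12}\,d_*)^{|S|}\prod_{i\in S}\xi_i.
$$
Each of the first three densities has squared norm $13/12$. The Cauchy–Schwarz and Bessel inequalities therefore give $\sum_Sc_S^2\le v:=(13/12)^3\operatorname{Var}_0(\phi)$.

Bonami's inequality (1970) states that, for $q\ge2$ and $t^2\le1/(q-1)$,
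$$
\Big\|\sum_Sc_St^{|S|}\prod_{i\in S}\xi_i\Big\|_q^2\le\sum_Sc_S^2.
$$
Take $q=1/(12d_*^2)$. By Markov's inequality, except with probability $\rho^{\alpha q}=e^{-\alpha(M-2)/6}$,
$$
(\langle\phi\rangle-\langle\phi\rangle_0)^2\le\rho^{2-2\alpha}v\le2\rho^{2-2\alpha}\operatorname{Var}(\phi)\le\operatorname{Var}(\phi)/N.
$$
Here we used $\operatorname{Var}(\phi)\ge\frac23\operatorname{Var}_0(\phi)$.

Answer $\langle\phi\rangle_0$ whenever this is valid. The run in which all answers have this form is independent of the signs, so its output is correct with probability at most $1/2$. With $Q$ queries, the actual run departs from it with probability at most $Qe^{-\alpha(M-2)/6}$. This probability must be at least $1/4$. ∎

For $M=\lceil\log^2(1/\rho)\rceil$, Theorem 4 solves these instances with $\rho^{-1+o(1)}$ samples. An algorithm making polynomially many queries in $1/\rho$ needs $N\ge\rho^{-2+o(1)}$.

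## 5. Examples

### 5.1 A Growing Panel

Fix $A\in(1/2,1)$ and $0<\delta\le1/36$. Let $N^*$ be the least sample size at which some estimator is within $\delta$ of $A_0$, with probability at least $3/4$, in every model with prevalence $\rho$ and $A_1,\dots,A_M\ge A$. Put $D(A)=\int L_{0,A}\log L_{0,A}$.

**Corollary 8.** If $\rho\to0$ and $M/\log(1/\rho)\to\kappa<\infty$, then $N^*=\rho^{-\beta+o(1)}$, where
$$
\beta=\max_{0\le s\le1}\{1+s-\kappa\log m_s(A)\}.
$$
We have $\beta=1$ if and only if $\kappa\ge1/D(A)$. For $\kappa\le1/\log(2/(1-A))$, we have $\beta=2-\kappa\log m_1(A)$, where
$$
m_1(A)=\begin{cases}1+12(A-\frac12)^2,&A\le2/3,\\[2pt] \dfrac4{9(1-A)},&A\ge2/3.\end{cases}
$$

**Proof.** The formula for $\beta$ follows from Theorems 2 and 4.

The exponential density $L_{0,A}$ minimizes $\int L\log L$ at its mean. Hence (3) and Definition 1 give
$$
sD(A)\le\log m_s(A)\le\log\int L_{0,A}^{1+s}=sD(A)+O(s^2).
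$$
This proves the criterion for $\beta=1$.

With $b=1-A$, Lemma 1 gives $H\ge\int_0^1(1-x/b)_+\,dx=b/2$. Thus $m_1(A)\le\int L_{s,A}^2\le(2/b)^{1-s}m_s(A)$, and the maximum is at $s=1$ in the stated range. Finally, $L_{1,A}$ is affine on $[0,1]$ when $A\le2/3$, and triangular on $[0,3b]$ otherwise. Integrating its square gives $m_1(A)$. ∎

The density $L_{0,A}$ is the rare class form of the maximum entropy model behind SUMMA. It fixes the panel size at which unlabeled data reach the exponent of labeled data. Table 1 gives that size per tenfold decrease in prevalence.

| Panel AUROC $A$ | $m_1(A)$ | $D(A)$ | Classifiers per decade, $\log(10)/D(A)$ |
|---|---|---|---|
| 0.6 | 1.12 | 0.061 | 37.9 |
| 0.7 | 1.48 | 0.253 | 9.1 |
| 0.8 | 2.22 | 0.617 | 3.7 |
| 0.9 | 4.44 | 1.303 | 1.8 |

*Table 1. Constants in Corollary 8.*

### 5.2 A Small, Accurate Panel

Let $M$ be fixed, and let the AUROCs vary with $\rho$, with two of them at least $\frac12+\gamma$. By (2) and Theorems 2 and 4, the sample complexity is, up to a logarithmic factor,
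$$
\frac1{\delta^2}\max\Big\{\frac1\rho,\ \frac{\prod_{i=1}^M(1-a_i)}{\rho^2}\Big\}.
$$
Two classifiers with AUROC $1-\sqrt\rho$ are therefore as useful as the labels, up to that factor. For the same panel, the moment methods of Theorem 6 still need $\rho^{-2+o(1)}$ samples.

## 6. Conclusions

For the purpose of evaluating a classifier, an unlabeled sample is worth about $I(\rho,a)/\rho$ labeled samples in the worst case over ROC curves. The deterioration of SUMMA under class imbalance is unavoidable for a small panel of moderate classifiers. For a larger or more accurate panel, screening before taking moments reduces the sample size by up to a factor of about $1/\rho$, and no method does substantially better.

Our bounds leave a gap of $M^3\log N$, or $M^2\log N$ for a correctly oriented panel with a common AUROC bound. They give the exact exponent whenever $M=\rho^{-o(1)}$, but not for polynomially large ensembles. The upper bound also uses conditional independence of the whole ensemble, whereas the AUROC estimates of SUMMA need it only for triples. We have not optimized the constants or tested Algorithm 1 on data.
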